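\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\VC}{\textnormal{\textsc{verify-core}}}
\newcommand{\MC}{\textnormal{\textsc{min-core}}}
\newcommand{\EU}{\textnormal{\textsc{exists-unsat}}}

\title{The Complexity of Auditing Robust Cores: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{robust core} is a set of disclosed fields that fixes a classifier's verdict, whichever admissible fields are disclosed afterwards. For classifiers given by explicit lists of anchors and defeaters, Li (2026) classified four audit queries about such cores as being in P, NP-complete, coNP-complete and $\Sigma_2^p$-complete. The proof of the last bound passes through an auxiliary implicant problem and uses several families of padding blocks. We reprove the whole classification, with one direct reduction from quantified satisfiability in place of that argument. Its fields are just the literals and clauses of the formula, and its correctness is a single short lemma. The idea is that listing the complement of a set as a defeater forces every core of an accepted record to meet that set. The case with no existential variables gives the coNP bound.
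\end{abstract}

\section{Introduction}

When evidence reaches a classifier one field at a time, the verdict may change several times before the record is complete. An auditor would like to know how few fields suffice to settle it. \citet{li2026} calls a set of fields that settles the verdict a \emph{robust core}, and studies such cores when the classifier is presented as a \emph{boundary atlas}: a list of anchors, which support acceptance, and a list of defeaters, which cancel anchors. The main theorem of that paper classifies the problems of checking and minimizing a core. Its difficult case is that minimization is $\Sigma_2^p$-hard for accepted records.

A reduction for this case has to make small cores behave like truth assignments. The obstacle, as Li points out, is that a small anchor which is never defeated is itself a small core. Li deals with it by means of blocks of fields larger than the budget, together with guards that force certain markers into the core. Further lemmas then show that partly disclosed blocks are of no use.

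\emph{The atlas can state the required constraint directly.} Every defeater is a rejected record. So if we list the complement of a group $G$ of fields as a defeater, every core of an accepted record must meet $G$. When $|G|\le2$, this complement has at most three proper supersets, and we list those as anchors. No other record changes its verdict. A tight budget then turns a core into a choice of one field from each group.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{A direct proof of $\Sigma_2^p$-hardness.} We reduce from the standard complete problem for the class, with one field per literal and one per clause (Theorem~\ref{thm:hard}).
\item \emph{One construction for both accepted-side bounds.} Lemma~\ref{lem:cores} also gives the coNP-hardness of verification. Together with Li's two short rejected-side arguments, which we include, it proves the full classification (Theorem~\ref{thm:main}).
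\end{itemize}

\section{Preliminaries}

The model is that of \citet{li2026}.

\paragraph{Boundary atlas.}
Fix a finite set $H$ of \emph{fields}; its subsets are \emph{records}. An \emph{atlas}, or anchored pair, consists of disjoint families $K,D\subseteq2^H$ with $\emptyset\notin K$. Members of $K$ are \emph{anchors} and members of $D$ are \emph{defeaters}. An anchor $k\subseteq s$ is \emph{defeated} at the record $s$ if $k\subseteq d\subseteq s$ for some $d\in D$, and otherwise it \emph{stands} at $s$. We put $A(s)=1$ and call $s$ \emph{accepted} if some anchor stands at $s$. Otherwise $A(s)=0$ and $s$ is \emph{rejected}.

An anchor $k$ stands at the record $k$, because $k\notin D$. At a record $d\in D$, every anchor contained in $d$ is defeated by $d$. Thus
\begin{equation}\label{eq:listed}
\text{every anchor is accepted, and every defeater is rejected.}
\end{equation}

A record is an \emph{entry} if it is accepted and deleting some one field makes it rejected. It is an \emph{exit} if it is rejected and deleting some one field makes it accepted. The \emph{canonical} atlas of $A$ lists all its entries and exits. As in Li's theorem, an input atlas need not be canonical.

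\paragraph{Robust cores.}
Write $[X,t]=\{s:X\subseteq s\subseteq t\}$. A subset $X$ of a record $t$ is a \emph{robust core} of $t$ when $A$ is constant on $[X,t]$. The least size of a robust core of $t$ is denoted $\sigma(t)$.

\paragraph{Audit queries.}
The input consists of the explicit lists $K,D$ and a record $t$. In \VC{} we are also given $X\subseteq t$ and ask if it is a robust core of $t$. In \MC{} we are given an integer $\theta$ and ask if $\sigma(t)\le\theta$. Each query has a \emph{rejected side}, where $A(t)=0$, and an \emph{accepted side}, where $A(t)=1$. Scanning the two lists evaluates $A$ in polynomial time. All reductions are polynomial-time many-one reductions.

\section{The Audit Landscape}

\begin{theorem}[Audit complexity; \citealp{li2026}]\label{thm:main}
On explicit atlases the audit queries have the following complexity.
\begin{center}
\upshape
\begin{tabular}{@{}lcc@{}}
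\toprule
 & rejected, $A(t)=0$ & accepted, $A(t)=1$\\
\midrule
\VC & in P & coNP-complete\\
\MC & NP-complete & $\Sigma_2^p$-complete\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

We take the cells in turn. The rejected-side arguments and the upper bounds are Li's. The new part is the proof of the two accepted-side lower bounds.

\paragraph{Verify, rejected side (P).}
Let $A(t)=0$. Then $X\subseteq t$ is a robust core iff no anchor $k\subseteq t$ stands at $X\cup k$. Indeed, such an anchor makes $X\cup k$ an accepted record of $[X,t]$. Conversely, an anchor $k$ standing at some $s\in[X,t]$ also stands at the subrecord $X\cup k$. The condition can be tested in polynomial time.

\paragraph{Min-core, rejected side (NP-complete).}
The preceding test puts the problem in NP. For hardness we use the NP-complete problem of deciding whether a graph $(V,E)$ has a vertex cover of size at most $\theta$ \citep{karp1972}. Let $t=H=V\sqcup E$. For each edge $e$, take the anchor $\{e\}$ and a defeater $\{e,v\}$ for each endpoint $v$. Then $A(t)=0$, and $\{e\}$ stands at $X\cup\{e\}$ iff $X$ contains neither endpoint of $e$. Hence $X$ is a robust core iff $X\cap V$ is a vertex cover, and $\sigma(t)$ is the minimum size of a cover.

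\paragraph{Verify, accepted side (coNP-complete).}
A rejected record in $[X,t]$ certifies that $X$ is not a robust core, so the problem is in coNP. Hardness will follow from Lemma~\ref{lem:cores} below.

\paragraph{Min-core, accepted side ($\Sigma_2^p$-complete).}
The query asks whether \emph{some} $X\subseteq t$ of size at most $\theta$ has $A(s)=1$ for \emph{all} $s\in[X,t]$. It therefore lies in $\Sigma_2^p$.

\begin{theorem}[Accepted-side hardness]\label{thm:hard}
On the accepted side, \MC{} is $\Sigma_2^p$-hard and \VC{} is coNP-hard.
\end{theorem}

We identify a truth assignment with the set of literals it makes true. A \emph{model} of a formula is a satisfying assignment to all its variables.

\begin{definition}[\EU]
Given a CNF $\varphi=\gamma_1\wedge\dots\wedge\gamma_m$ over variables $x_1,\dots,x_a,y_1,\dots,y_b$, decide whether some assignment to $\bar x$ extends to no model of $\varphi$.
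\end{definition}

This is the truth problem for $\exists\bar x\,\forall\bar y\,\psi$, where $\psi=\neg\varphi$ is a DNF, and it is $\Sigma_2^p$-complete \citep{stockmeyer1976,wrathall1976}. For $a=0$ it is CNF unsatisfiability, which is coNP-complete \citep{cook1971,karp1972}. By adding unused variables and a tautological clause if necessary, we may assume $b\ge2$ and $m\ge1$.

\paragraph{The reduction.}
Let $H$ consist of the $2(a+b)$ literals and a set $C=\{c_1,\dots,c_m\}$ of clause fields. The \emph{groups} are the pairwise disjoint sets
\[
\{x_1,\neg x_1\},\ \dots,\ \{x_a,\neg x_a\},\ \{c_1\},\ \dots,\ \{c_m\}.
\]
Put $t=H$, and let $\theta=a+m$ be the number of groups. The atlas has a \emph{local} part, which checks the formula, and a \emph{top} part, which makes a core meet every group.
\begin{itemize}
\item \textbf{Local anchors:} $\{c_j\}$ for each $j$, and $\{v,\neg v\}$ for each variable $v$.
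\item \textbf{Local defeaters:} $\{c_j,\ell\}$ for each $j$ and each literal $\ell$ of $\gamma_j$.
\item \textbf{Top defeaters:} $H\setminus G$ for each group $G$.
\item \textbf{Top anchors:} all proper supersets of top defeaters. These are $H$ and the sets $H\setminus\{\ell\}$ with $\ell$ an $x$-literal.
\end{itemize}

The lists can be written down in polynomial time, and no anchor is empty. They are also disjoint. Every top set contains all $2b\ge4$ of the $y$-literals, so it is not local. No local anchor contains both a clause field and a literal, and no top anchor is the complement of a group. Finally, $H$ is an anchor, so $A(t)=1$ by~\eqref{eq:listed}.

\begin{lemma}[Small cores]\label{lem:cores}
The robust cores of $H$ of size at most $\theta$ are exactly the sets $C\cup\alpha$, where $\alpha$ is an assignment to $\bar x$ that extends to no model of $\varphi$.
\end{lemma}

\begin{proof}
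Each record $H\setminus G$ is rejected by~\eqref{eq:listed}, so a robust core of $H$ meets every group $G$. There are $\theta$ disjoint groups. A robust core of size at most $\theta$ therefore consists of one field from each, that is, it equals $C\cup\alpha$ for an assignment $\alpha$ to $\bar x$. Every set of this form has size $\theta$. It remains to show that $C\cup\alpha$ has a rejected superset iff $\alpha$ extends to a model.

Suppose $\beta\supseteq\alpha$ is a model. The record $C\cup\beta$ has no pair of complementary literals, so the only anchors it contains are the singletons $\{c_j\}$. Each of these is defeated, since $\beta$ contains a literal of $\gamma_j$. So $C\cup\beta$ is rejected.

Conversely, suppose $s\supseteq C\cup\alpha$ is rejected. It is not a top defeater, since it meets every group. It does not properly contain a top defeater, since it would then be a top anchor, and accepted by~\eqref{eq:listed}. Thus every anchor contained in $s$ is defeated by a \emph{local} defeater. No local defeater contains $\{v,\neg v\}$, so the literals in $s$ are consistent. Each $\{c_j\}$ is defeated, so $s$ contains a literal of every clause. Any complete assignment extending the literals in $s$ is therefore a model that extends $\alpha$.
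\end{proof}

\paragraph{Correctness.}
By Lemma~\ref{lem:cores}, $\sigma(H)\le\theta$ iff $\varphi$ is a yes-instance of \EU. When $a=0$, the lemma says that $C$ is a robust core of $H$ iff $\varphi$ is unsatisfiable. This proves Theorem~\ref{thm:hard} and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\paragraph{Entries and exits.}
Li notes that the hard atlases of that paper consist of genuine entries and exits of the classifier they define. Theorem~\ref{thm:main} does not require this, but it holds here too. Deleting a suitable field from the anchors $\{c_j\}$, $\{v,\neg v\}$, $H\setminus\{\ell\}$ and $H$ leaves, respectively, $\emptyset$, $\{v\}$, a top defeater and the top defeater $H\setminus\{c_1\}$. All four are rejected. Deleting $\ell$ from a local defeater $\{c_j,\ell\}$ leaves an anchor. Deleting $y_1$ from a top defeater leaves a record that contains no top set, so $\{y_2,\neg y_2\}$ stands there. In the vertex-cover atlas the property is immediate.

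\paragraph{What is new.}
The local part of our atlas is taken from Li's coNP-hardness gadget, with its variable markers and rescue field removed. Li also observes that a core of an accepted record must hit the complements of the rejected subrecords. Our addition is the top part, which puts that observation to work inside the reduction by listing the rejected records we want. It forces the clause fields into the core, forces a choice for each existential variable, and makes $H$ accepted. Table~\ref{tab:compare} shows what it replaces.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Task & \citet{li2026} & This proof\\
\midrule
Reach the atlas from $\exists\forall$ formulas & two successive reductions & one reduction\\
Force a value for each $x_i$ & mode bit and address gadget & top part\\
Force fixed fields into the core & guard blocks, force anchors, guard-poison & top part\\
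Make $t$ accepted & rescue block & top part\\
Keep $\bar y$ out of the core & blocks larger than the budget & no budget is left\\
Handle partly disclosed blocks & profile and point-restriction lemmas & not needed\\
Prove coNP-hardness & separate construction & the case $a=0$\\
\bottomrule
\end{tabular}
\caption{The accepted-side lower bounds in the two proofs.}
\label{tab:compare}
\end{table}

\section{Related Work}

\paragraph{Disclosure-robust explanations.}
The model and the statements of Theorems~\ref{thm:main} and~\ref{thm:hard} are due to \citet{li2026}, whose proof is the only earlier one we know. We use no result of that paper without proof.

\paragraph{Minimization at the second level.}
Other $\Sigma_2^p$-complete minimization problems include shortest implicants \citep{umans2001}, smallest equivalent or unsatisfiable subsets of a CNF \citep{liberatore2005}, and minimum sufficient reasons for multilayer perceptrons \citep{barcelo2020}. Our proof does not depend on these results. Representing an existential variable by two alternatives, with a budget that pays for only one, is a standard device used by both Liberatore and Li. Both of their reductions also use blocks of copies and an oversized component that guarantees feasibility. Here the top part of the atlas makes these unnecessary.

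\section{Limitations}

We have treated only the four-cell theorem, and not Li's supporting results on certified disclosure or the experiments. Like Li's, our hard atlases need not list \emph{all} entries and exits. The following observation, which is not used above, shows that this cannot be avoided unless the polynomial hierarchy collapses.

\begin{proposition}[Canonical atlases]
On inputs promised to be canonical atlases, accepted-side \VC{} is in P, and hence accepted-side \MC{} is in NP.
\end{proposition}

\begin{proof}
Suppose $[X,t]$ contains a rejected record, and let $s$ be a maximal one. Since $t$ is accepted, there is a field $h\in t\setminus s$. By maximality $s\cup\{h\}$ is accepted, so it is an entry and belongs to $K$. To verify $X$ it therefore suffices to evaluate $A$ on those records $k\setminus\{h\}$, with $h\in k\in K$, that lie in $[X,t]$. There are at most $|K||H|$ of them.
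\end{proof}

\section{Conclusion}

An atlas can prescribe the verdicts of a few nearly complete records without affecting any others. Doing so forces a small robust core to be a truth assignment together with the clause fields. The gadget that makes verification coNP-hard then makes minimization $\Sigma_2^p$-hard, and both bounds follow from one lemma.

\end{document}
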